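# How Much Memory Does It Take to Beat Maximum Entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the empirical coding game, one must encode a sequence of unknown length that satisfies $k$ moment constraints. Grünwald showed that the Maximum Entropy code can be beaten on all long sequences of this kind if and only if $k\ge3$. We ask whether a *stationary* source can do this, and how much memory it needs, as measured by the mutual information $I(n)$ between adjacent blocks of length $n$. For every nondecreasing $f\ge1$ we decide whether $I(n)=O(f(n))$ is enough. For $k=3$ it is enough exactly when $\sum_n(\log n)/(nf(n))<\infty$. For $k=4$ the least possible order is $\log\log n$. Bounded memory is enough exactly when $k\ge5$. We also determine the optimal trade-off between polynomial memory and codelength saved.

## 1 Introduction

One of the standard arguments for the Maximum Entropy (MaxEnt) Principle is that it solves a coding game. The MaxEnt distribution minimizes the worst-case expected codelength over all distributions satisfying the given constraints (Topsøe, 1979; Grünwald and Dawid, 2004). Grünwald (2008) introduced an empirical version of this game, in which the constraints are imposed on an individual sequence of unknown length. He found that with three or more constraints, some other code is strictly shorter on *every* sequence that satisfies them.

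His competing codes keep track of the sample size and of the running totals since the first observation. The MaxEnt distribution needs no distinguished starting time and has no memory. One may therefore hope that it remains unbeatable among sources that are stationary and have little memory. This paper determines how far that hope is justified.

Section 2 describes the answer and Section 3 fixes notation. Section 4 proves a lower bound on memory and gives a matching construction. Section 5 applies both to the game.

## 2 Informal Overview

**The Empirical Coding Game.** Let $\mathcal X$ be a finite alphabet, let $T:\mathcal X\to\mathbb R^k$, and let $\tilde p$ be the MaxEnt distribution for the constraint $E[T]=\tilde t$, extended to sequences by independence. Put
$$\mathcal C_n=\Big\{x\in\mathcal X^n:\ \frac1n\sum_{i=1}^nT(x_i)=\tilde t\Big\},$$
and call $n$ *feasible* if $\mathcal C_n\neq\emptyset$. Statistician chooses a process $P$, with word probabilities $p(x)$ and codelengths $-\log p(x)$. Nature chooses a feasible $n$ and an $x\in\mathcal C_n$. Compared with MaxEnt, Statistician is sure to save $\log G_P(n)$ bits, where
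$$G_P(n)=\min_{x\in\mathcal C_n}\frac{p(x)}{\tilde p(x)}.$$
We say that $P$ *beats MaxEnt* if $G_P(n)>1$ for all large feasible $n$. By Theorems 5.3 and 5.4 of Grünwald (2008), such a $P$ exists if and only if $k\ge3$. His construction saves $(k/2-1)\log n-O(\log\log n)$ bits.

**Stationary Sources and Their Memory.** A *stationary source* is a shift-invariant distribution $P$ on $\mathcal X^{\mathbb Z}$. We measure its memory by the mutual information
$$I_P(n)=I(X_{-n+1},\dots,X_0\,;\,X_1,\dots,X_n).$$
This nondecreasing function is known as the predictive information, and its limit as the excess entropy (Bialek et al., 2001; Crutchfield and Feldman, 2003). It is a lower bound on the entropy of the state in any stationary hidden Markov representation of $P$.

**Our Results.** Stationarity alone does not protect MaxEnt: for every $k\geq3$, a stationary ergodic source also saves $(k/2-1)\log n-O(\log\log n)$ bits. Once memory is counted, however, there are four regimes (Theorems 5.1 and 5.2).

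| Constraints | Memory $O(f(n))$ suffices to beat MaxEnt | Best saving with memory $O(n^\theta)$, $0\le\theta\le1$ |
|---|---|---|
| $k\le2$ | never (Grünwald, 2008) | none |
| $k=3$ | iff $\sum_n \frac{\log n}{nf(n)}<\infty$ | $\frac\theta2\log n$ |
| $k=4$ | iff $\liminf_n \frac{f(n)}{\log\log n}>0$ | $\theta\log n$ |
| $k\ge5$ | always | $(\theta+\frac k2-2)\log n$ |

The last column is accurate to $O(\log\log n)$ bits. In particular, *a stationary source of finite excess entropy can beat MaxEnt if and only if there are at least five constraints.*

The number five arises as follows. Under $\tilde p$, the partial sums of $T-\tilde t$ form a random walk, and a stretch of data satisfies the constraint when the walk makes a loop. Grünwald's threshold comes from returns of this walk to its starting point. A stationary source cannot know where the sample starts, so it must also favour all long loops that begin in the past and end in the future. These loops are intersections of *two* walks, and the critical dimension for intersections is four. We determine how much dependence between past and future is needed to produce the extra intersections.

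## 3 Mathematical Preliminaries

**The Constraint.** We work under the assumptions of Grünwald's two theorems. The alphabet is finite, the prior $q$ is positive, and each coordinate of $T$ takes values in an arithmetic progression. At least one $n$ is feasible, and the following conditions hold.

**Condition 1:** For some $\lambda\in\mathbb R^k$, the distribution $\tilde p(x)\propto q(x)e^{-\lambda\cdot T(x)}$ gives $T$ the mean $\tilde t$.

**Condition 2:** The covariance matrix of $T$ under $\tilde p$ is invertible.

We write $\tilde P$ for the i.i.d. source with marginal $\tilde p$, and $\tilde E$ for its expectation. Logarithms are to base 2. The positive constants $c,C$ depend only on $\tilde p$ and $T$, and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. From now on $k\ge3$.

**The Random Walk.** For a word $x$ of length $|x|$, put $\xi(x)=\sum_i(T(x_i)-\tilde t)$. We call $x$ a *loop* if $\xi(x)=0$. If $n_1$ is feasible, then each value of $n_1(T-\tilde t)$ is a sum of differences of values of $T$. After rescaling the coordinates, we may therefore assume that $\xi$ takes values in $\mathbb Z^k$.

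Let $\varphi_n(y)=\tilde P(\xi(X_1\cdots X_n)=y)$, with $\varphi_0(0)=1$, and let $d$ be the greatest common divisor of the feasible lengths. The lattice local central limit theorem (Bhattacharya and Rao, 1976, Section 22) gives
$$\varphi_n(y)\le Cn^{-k/2}\ \text{ for all }n\ge1,\ y;\qquad \varphi_n(0)\ge cn^{-k/2}\ \text{ for all large multiples } n \text{ of } d.\tag{1}$$

**Lemma 3.1.** *Let $S,S'$ be independent random walks from $0$ with step distribution $\varphi_1$, and fix a sign $\pm$. For distinct pairs $(a,b),(a',b')$ of positive integers, put*
$$\ell=\min(a,a')+\min(b,b'),\qquad\delta=|a-a'|+|b-b'|.$$
*Then $\Pr(S_a=\pm S'_b,\ S_{a'}=\pm S'_{b'})\le C(\ell\delta)^{-k/2}$.*

**Proof.** Subtracting the two equations relates the increment of $S$ between $a$ and $a'$ to the increment of $S'$ between $b$ and $b'$. The longer increment has at least $\delta/2$ steps, and its value is determined by the other. By (1), this relation has probability at most $C\delta^{-k/2}$. Given both increments, the first equation relates $S_{\min(a,a')}$ to $S'_{\min(b,b')}$, which are independent of them. The same argument gives the factor $C\ell^{-k/2}$. ∎

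For real $L\ge1$ and integers $1\le m\le2^j$, define
$$h(L)=\sum_{1\le s\le L}s^{1-k/2},\qquad e_j(m)=\frac{2^{j(2-k/2)}}{h(2^j/m)}.$$
Then
$$h(L)\asymp\begin{cases}\sqrt L&k=3,\\ \log 2L&k=4,\\1&k\ge5,\end{cases}\qquad e_j(m)\asymp\begin{cases}\sqrt m&k=3,\\1/\log(2^{j+1}/m)&k=4,\\2^{j(2-k/2)}&k\ge5.\end{cases}\tag{2}$$

**Information Inequalities.** We use convexity and data processing for the Kullback–Leibler divergence $D$, together with four standard facts.

* **(I1)** $E_\mu\Psi\le D(\mu\|\nu)+\log E_\nu2^\Psi$ for bounded $\Psi$ (the Donsker–Varadhan inequality).
* **(I2)** The mutual information of a pair is at most the divergence of its joint law from any product distribution.
* **(I3)** $E_\mu\log^+(d\mu/d\nu)\le D(\mu\|\nu)+1$.
* **(I4)** If $Y\in\mathbb Z^k$ and $E|Y|^2\le M$ with $M\ge1$, then its entropy satisfies $H(Y)\le\frac k2\log M+C$.

## 4 The Memory Theorems

Both theorems of this section work with dyadic scales. The weight $w_j$ can be read as the probability that a source devotes to loops of length about $2^j$.

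### 4.1 Memory Is Necessary

**Theorem 4.1 (the lower bound).** *Let $P$ be a stationary source that beats MaxEnt. Let $g_j$ be the minimum of $G_P(s)$ over feasible $s\in(6\cdot2^j,8\cdot2^j]$. There are constants $j_0,K$ and weights $w_j\ge0$ with $\sum_jw_j\le1$, all depending on $P$, such that for all integers $j_0\le J\le J'$ and $1\le m\le2^J$,*
$$\sum_{j=J}^{J'}g_j\,e_j(m)\le K\Big(1+I_P(2^{J'+2})+m\sum_{j=J}^{J'}w_j\Big).\tag{3}$$

**Proof.** We count selected loops that straddle the origin. Their number is large under $P$, but has exponential tails when past and future are made independent.

*Step 1: sparse families of windows.* The *window* $W=(a,b)$ is the set of positions $-a+1,\dots,b$. Let $X_W$ be the word in this window, and let $\mathcal L_W$ be the event that $X_W$ is a loop.

Let $j$ be large, and put $n=2^j$, $L=n/m$ and $\Delta=d\lceil M\sqrt{h(L)}\,\rceil$, with a constant $M$ chosen below. Let $\mathcal W_j$ consist of the windows for which $a$ and $b$ are multiples of $\Delta$ in $(3n,4n]$. Split the integers in $(3n,4n]$ into $m$ intervals of diameter at most $L$. A *strip* consists of the windows in $\mathcal W_j$ whose right end $b$ lies in a given interval.

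Let $Z_W$ count the windows $W'\neq W$ in the strip of $W$ for which $\mathcal L_{W'}$ occurs. Such windows have the form $(a+i\Delta,b+i'\Delta)$ with $|i'|\le L/\Delta$. Apply Lemma 3.1 and (1), and sum first over $i$. This gives
$$\tilde E[Z_W\mid\mathcal L_W]\le C\Delta^{-k/2}\Big(1+\sum_{1\le s\le L/\Delta}s^{1-k/2}\Big)\le C\big(\Delta^{-3/2}+\Delta^{-2}h(L)\big)\le\frac18,\tag{4}$$
once $M$ is fixed large enough. Since $\Delta\le Cn^{1/4}$, there are $\asymp n^2/h(L)$ windows in $\mathcal W_j$. Hence, for large $j$ and uniformly in $m\le n$,
$$\tilde P(\mathcal L_W)\asymp n^{-k/2},\qquad\sum_{W\in\mathcal W_j}\tilde P(\mathcal L_W)\asymp e_j(m).\tag{5}$$

*Step 2: selecting loops.* Let $M_s^-$, $M_s^+$ and $\Lambda_j$ be the likelihood ratios $p/\tilde p$ of the words in the windows $(s,0)$, $(0,s)$ and $(2^{j+1},2^{j+1})$ respectively. Under $\tilde P$, each sequence is a nonnegative martingale with mean 1.

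The $\tilde P$-almost sure limit of $\Lambda_j$ is the density of the part of $P$ that is absolutely continuous with respect to $\tilde P$. Both sources are stationary, so this density is shift-invariant. It is therefore constant, by ergodicity of $\tilde P$. The constant is less than 1 because $P\ne\tilde P$. Fix $\eta<1$ above this constant.

Let $\varepsilon>0$ be a small constant, chosen below. Take $j_0$ so large that, for all $j\ge j_0$, Step 1 applies, $g_j\geq1$, and the event
$$\mathcal B_j=\{\Lambda_i\le\eta\text{ for }j_0\le i\le j\}$$
has $\tilde P$-probability at least $1-\varepsilon$. Call $W=(a,b)\in\mathcal W_j$ a *success* if $\mathcal L_W$ occurs and

1. $\tilde E[Z_W\mid X_W]\le1/2$;
2. $\mathcal B_j$ occurs;
3. $M^-_s\le1/\varepsilon$ for all $s\le a$;
4. $M^+_s\le1/\varepsilon$ for all $s\le b$.

Whether $W$ is a success depends only on $X_W$.

Given $\mathcal L_W$, requirement 1 fails with $\tilde P$-probability at most $1/4$, by (4) and Markov's inequality. Each of requirements 2–4 fails with unconditional probability at most $\varepsilon$; for 3 and 4 this is the martingale maximal inequality. Each is also independent of at least $n$ of the symbols in $W$. By (1), its failure and $\mathcal L_W$ therefore have joint probability at most $C\varepsilon n^{-k/2}$. Choose $\varepsilon$ so that this is at most $\tilde P(\mathcal L_W)/12$.

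Then $W$ is a success with probability at least $\tilde P(\mathcal L_W)/2$. If $N_j$ is the number of successes in $\mathcal W_j$, (5) gives
$$\tilde EN_j\asymp e_j(m).\tag{6}$$

*Step 3: an exponential moment under $\tilde P$.* By requirement 1, a successful window contains no other successful window of its strip. So the successes in a strip have distinct right ends, and $a$ decreases as $b$ increases.

Reveal the whole past, and then $X_1,X_2,\dots$ one at a time. Suppose that at time $b$ the window $W=(a,b)$ is found to be a success. Any later success $W'=(a',b')$ in the strip has $a'<a$, so $\mathcal L_{W'}$ does not involve the symbols to the left of $W$. The conditional probability of a later success in the strip is thus at most $\tilde E[Z_W\mid X_W]\le1/2$.

Given the history up to the first success in a strip, the number of successes in that strip is therefore stochastically dominated by a variable $\Gamma$ with $\Pr(\Gamma=s)=2^{-s}$, $s\ge1$. We have $E(3/2)^\Gamma=3$. The $m$ strips are revealed one after another, so
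$$\tilde E\big[(3/2)^{N_j};\,N_j\ge1\big]\le3^m\tilde P(N_j\ge1)\le3^m\tilde EN_j.$$
From now on, sums and maxima run over $J\le j\le J'$. Put $\Phi=\max_j(N_j-3m)^+$. Since $(3/2)^3>3$,
$$\tilde E(3/2)^\Phi\le1+\sum_j\tilde EN_j.\tag{7}$$

*Step 4: an upper bound under $P$.* Let $\sigma$ be the first $s$ with $M^-_s>1/\varepsilon$, capped at $2^{J'+2}$. Define $\tau$ in the same way from $M^+$. By requirements 3 and 4, $\Phi$ is a function of the two stopped words $X_{-\sigma+1}\cdots X_0$ and $X_1\cdots X_\tau$.

Let $P^\otimes$ be the product of the past and future marginals of $P$. The density of the pair of stopped words under $P^\otimes$, relative to $\tilde P$, is $M^-_\sigma M^+_\tau$. One symbol multiplies a likelihood ratio by at most $1/\min_x\tilde p(x)$, so this density is at most $C$. Thus (7) holds under $P^\otimes$, up to a factor $C$. Applying (I1) on the window $(2^{J'+2},2^{J'+2})$ yields
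$$E_P\Phi\le C\Big(1+I_P(2^{J'+2})+\log\Big(1+\sum_j\tilde EN_j\Big)\Big).\tag{8}$$

*Step 5: a lower bound under $P$.* The event that $W$ is a success says that $X_W$ belongs to a certain set of loops. By stationarity, $E_PN_j\ge g_j\tilde EN_j$.

The variable $N_j\mathbf 1_{\mathcal B_{j+1}}$ depends only on the window $(2^{j+2},2^{j+2})$. Therefore
$$E_P[N_j\mathbf 1_{\mathcal B_{j+1}}]=\tilde E[\Lambda_{j+1}N_j\mathbf 1_{\mathcal B_{j+1}}]\le\eta\tilde EN_j.$$
The events $\mathcal E_j=\mathcal B_j\setminus\mathcal B_{j+1}$ are disjoint and do not depend on $m,J,J'$. Put $w_j=P(\mathcal E_j)$. Since $N_j$ vanishes outside $\mathcal B_j$ and $g_j\ge1$,
$$(1-\eta)\sum_jg_j\tilde EN_j\le\sum_jE_P[N_j\mathbf 1_{\mathcal E_j}]\le E_P\Phi+3m\sum_jw_j.$$
Insert (8). Its logarithmic term is at most half of the left-hand side, plus a constant depending on $\eta$. Absorbing this term and using (6) gives (3). ∎

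### 4.2 Memory Is Sufficient

**Theorem 4.2 (the construction).** *Let $w_1,w_2,\ldots\ge0$ be summable. Let $m_1,m_2,\dots$ be positive integers with $m_j\le2^{j-2}$ for large $j$. There is a stationary ergodic source $P$ such that:*

*(a) for all large $j$ and all feasible $s\in(2^{j+2},2^{j+3}]$,*
$$G_P(s)\ge\frac{w_jm_j}{e_j(m_j)};$$

*(b) for all $J\geq1$,*
$$I_P(2^J)\le C\Big(1+\sum_{j\le J}w_j(m_j+j)\Big).$$

The source is built from one operation: remove an initial piece of a loop, and append a fresh piece with the same sum. The result is another loop, further to the right. Specifying the sum of a long piece takes many bits. But if the lengths of the pieces are random and are not recorded, each operation creates only a bounded amount of dependence. We prove this first.

For integers $L<L'$, let
$$\pi(s)=\frac1{\kappa s}\quad(L\le s\le L'),\qquad\kappa=\sum_{s=L}^{L'}\frac1s.$$
A *piece* $\alpha$ is a word with length $A\sim\pi$ and i.i.d. $\tilde p$ symbols. Let $U$ be the mass function of $Y=\xi(\alpha)$. Given $Y$, let $\beta$ be a conditionally independent copy of $\alpha$, with length $B$. The pair $(\alpha,\beta)$ has mass function
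$$\pi(|\alpha|)\,\pi(|\beta|)\,\tilde p(\alpha)\,\tilde p(\beta)\,\frac{\mathbf 1\{\xi(\alpha)=\xi(\beta)\}}{U(\xi(\alpha))}.\tag{9}$$
Take $m$ independent pairs $(\alpha_i,\beta_i)$, and form the words $u=\alpha_1\cdots\alpha_m$ and $v=\beta_1\cdots\beta_m$ without marking the cuts. Write their joint mass function as $F(u,v)\,\tilde p(u)\,\tilde p(v)$.

**Lemma 4.3.** *Suppose that $L'=2L$ if $k=3$; that $L\ge2$ and $L'=L^2$ if $k=4$; and that $(L,L')=(1,2)$ if $k\ge5$. Then $E\log^+F(u,v)\le Cm$, with $C$ independent of $L$ and $m$.*

**Proof.** Write $h=h(L)$. Extend $u$ and $v$ to infinite sequences $\bar u,\bar v$ by appending independent $\tilde p$ symbols. Call a pair $(a,b)$ of positive integers a *match at stage $i$* if the $a$ symbols of $\bar u$ following $\alpha_1\cdots\alpha_{i-1}$ and the $b$ symbols of $\bar v$ following $\beta_1\cdots\beta_{i-1}$ have the same $\xi$-sum. Order the matches by $a+b$, breaking ties by $a$. Let $R_i$ be the rank of the true match $(A_i,B_i)$.

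Given $\bar u,\bar v$, the ranks determine the cuts recursively, and conversely. On the positive integers, define the distribution
$$r(s)=\frac h{(h+s-1)(h+s)},\qquad\text{so that}\qquad-\log r(s)\le\log h+2\log(1+s/h).$$
Consider the reference law under which $\bar u,\bar v$ are independent i.i.d. $\tilde p$ sequences, and the ranks are drawn independently from $r$. By (9), the divergence of $(\bar u,\bar v,R_1,\dots,R_m)$ from this law is $\sum_iD_i$, where
$$D_i=E\log\frac{\pi(A_i)\pi(B_i)}{U(Y_i)\,r(R_i)}\le H(Y)-2H(A)+\log h+2E\log(1+R_i/h).\tag{10}$$

Recover $(u,v)$ from the sequences and ranks, returning a dummy value if a required match does not exist. Under the reference law, a given pair $(u,v)$ is returned with probability at most $\tilde p(u)\tilde p(v)$, because $u,v$ must be prefixes of $\bar u,\bar v$. Data processing and (I3) give $E\log^+F\le1+\sum_iD_i$. It remains to show $D_i\le C$.

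For $k\ge5$ all quantities in (10) are bounded. Let $k\in\{3,4\}$, and drop the index $i$. We have $\kappa\asymp1$ if $k=3$ and $\kappa\asymp h$ if $k=4$. In both cases $h(4L')\le Ch$.

The variable $\lfloor\log A\rfloor$ takes at most $C\kappa$ values. Conditioning on it and using (I4), we get
$$H(Y)\le\log\kappa+\tfrac k2E\log A+C.\tag{11}$$
Since $H(A)=\log\kappa+E\log A$, it follows that
$$H(Y)-2H(A)\le(\tfrac k2-2)E\log A-\log\kappa+C\le-\log h+C.$$

To bound the last term of (10), put $V=\kappa(AB)^{k/4}U(Y)$. By (11), $E\log V\ge-C$. Jensen's inequality then gives
$$E\log(1+R/h)\le C+\log E[V(1+R/h)].\tag{12}$$

The rank $R$ is at most the number of matches with $a+b\le A+B$. Such a pair $(a,b)$ reaches beyond at most one of $\alpha,\beta$. The continuation after either piece is i.i.d. $\tilde p$ and independent of $(\alpha,\beta)$. So (9) gives, for the walks $S,S'$ of Lemma 3.1,
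$$E[V(1+R/h)]\le\sum_{A,B}\pi(A)\pi(B)\,\kappa(AB)^{k/4}\,\Omega(A,B),\tag{13}$$
where
$$\Omega(A,B)=\Pr(S_A=S'_B)+\frac1h\sum_{a+b\le A+B}\Pr(S_A=S'_B,\ S_a=S'_b).$$

By (1), $\Pr(S_A=S'_B)\le C(A+B)^{-k/2}$. For $(a,b)\ne(A,B)$, the quantities in Lemma 3.1 satisfy $\ell+\delta\ge A+B$. The corresponding probability is thus at most
$$C(A+B)^{-k/2}\big(\ell^{-k/2}+\delta^{-k/2}\big).$$
The sum of $\delta^{-k/2}$ is at most $4h(4L')\le Ch$. The sum of $\ell^{-k/2}$ over $a\le A$, $b\le B$ is at most $h(2L')\le Ch$. If $a>A$, then $\ell=A+b$ and there are at most $B$ choices of $a$, so these terms contribute at most $CBA^{1-k/2}$. The case $b>B$ is symmetric. Hence
$$\Omega(A,B)\le C(A+B)^{-k/2}\Big(1+\frac{BA^{1-k/2}+AB^{1-k/2}}h\Big).$$
For $k=3$ this is at most $CL^{-3/2}$, so (13) is bounded. For $k=4$, (13) is at most
$$\frac C\kappa\sum_{A,B=L}^{L'}\frac1{(A+B)^2}+\frac C{\kappa h}\sum_{A,B=L}^{L'}\frac1{AB}\le C\Big(\frac h\kappa+\frac\kappa h\Big)\le C.$$
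Together with (10) and (12), this proves $D_i\le C$. ∎

**Proof (of Theorem 4.2).**

*Step 1: blocks of type $j$.* Let $j$ be large, $n=2^j$ and $m=m_j$. Take $L=\lfloor n/(2m)\rfloor$ if $k=3$, $L=\lfloor\sqrt{n/m}\rfloor$ if $k=4$, and $L=1$ if $k\ge5$. Take $L'$ as in Lemma 4.3. Then $mL'\le n$ and $h(L)\asymp h(n/m)$.

Generate $u,v$ as above. Independently, generate a word $\omega$ with length uniform on $\{2n+1,\dots,10n\}$ and i.i.d. $\tilde p$ symbols. The word $u\omega v$ has length in $(2n,12n]$. It contains the subwords
$$z_i=\alpha_{i+1}\cdots\alpha_m\,\omega\,\beta_1\cdots\beta_i,\qquad0\le i\le m,$$
which all have the same $\xi$-sum.

The constituents of any one $z_i$ are independent. So $z_i$ has i.i.d. $\tilde p$ symbols given its length, and each length in $(3n,10n]$ has probability exactly $1/(8n)$.

Let $\mathcal Z$ be the event that the $z_i$ are loops. By (1),
$$\Pr(\mathcal Z)\asymp n^{-k/2},\qquad\Pr(\mathcal Z\mid u,v)\le Cn^{-k/2}.\tag{14}$$
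A *block of type $j$* is the word $u\omega v$, conditioned on $\mathcal Z$. For every loop $z$ with length in $(3n,10n]$,
$$\Pr(z_i=z\mid\mathcal Z)\ge cn^{k/2-1}\tilde p(z).\tag{15}$$

*Step 2: the source.* Let $M$ be a large constant, chosen below. Take $j_1$ so large that Step 1 applies for $j\geq j_1$ and $12M\sum_{j\ge j_1}w_j<1$. Give type $j\ge j_1$ the rate $\lambda_j=Mw_j2^{-j}$. A block of type 0 is a single $\tilde p$ symbol. Choose its rate $\lambda_0>0$ so that $\sum_j\lambda_j\mu_j=1$, where $\mu_j$ is the mean length of a block of type $j$.

Let $P$ be the stationary concatenation of i.i.d. blocks, with type probabilities proportional to the rates. Explicitly, let $\mathbf b$ be a word and $1\le s\le|\mathbf b|$. Position 0 is the $s$-th symbol of a type $j$ block equal to $\mathbf b$ with probability $\lambda_j$ times the type $j$ probability of $\mathbf b$. The blocks on either side are i.i.d. and independent of this one. The source is ergodic, being a factor of a tower of finite mean height over an i.i.d. sequence.

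*Step 3: proof of (a).* Let $x$ be a loop with $4n<|x|\le8n$, and let $0\le a,b<L$. By (15), the probability that $z_i$ consists of some $a$ symbols, then $x$, then some $b$ symbols, is at least
$$cn^{k/2-1}\tilde p(x)\,\varphi_{a+b}(0).$$
Within a block, different triples $(i,a,b)$ give different occurrences of $x$. Indeed, the starting points of the $z_i$ are at least $L$ apart, and $b$ is determined by $a$ and $|z_i|$. Also, by (1),
$$\sum_{0\le a,b<L}\varphi_{a+b}(0)\ge\sum_{0\le s<L}(s+1)\varphi_s(0)\ge ch(L).$$
The probability $p(x)$ is at least $\lambda_j$ times the expected number of occurrences of $x$ in a block of type $j$. Hence
$$p(x)\ge cMw_j\,m\,n^{k/2-2}h(L)\,\tilde p(x)\ge cM\frac{w_jm_j}{e_j(m_j)}\,\tilde p(x).$$
Taking $M=1/c$ proves (a).

*Step 4: proof of (b).* Put $N=2^J$. Cut the block covering position 0 into its past part $\mathbf b^-$ and its possibly empty future part $\mathbf b^+$. Let $\mathbf b^\pm_N$ be these parts, truncated to the $N$ symbols nearest the cut. The blocks to the left, the covering block and the blocks to the right are independent. By data processing, $I_P(N)\le I(\mathbf b^-_N;\mathbf b^+_N)$.

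Let $\nu_0$ be the law of a word with i.i.d. $\tilde p$ symbols whose length is $s\ge0$ with probability $1/((s+1)(s+2))$. Let $\nu$ be the equal mixture of three laws of i.i.d. $\tilde p$ words: $\nu_0$ truncated to length $N$, the law with length exactly $N$, and the law with length uniform on $\{0,\dots,N\}$.

Let $D^{(j)}$ be the divergence from $\nu\otimes\nu$ of the law of $(\mathbf b^-_N,\mathbf b^+_N)$, given that the covering block has type $j$. Clearly $D^{(0)}\le C$. By (I2) and convexity,
$$I_P(N)\le C+C\sum_{j\ge j_1}w_jD^{(j)}.\tag{16}$$

Suppose first that $j\le J$. By data processing, $D^{(j)}-2\log3$ is at most the divergence of $(\mathbf b^-,\mathbf b^+,|u|,|v|)$ from the product of $\nu_0\otimes\nu_0$ and the uniform law on $\{1,\dots,n\}^2$. By (14), a value of this tuple has probability at most $Cn^{k/2}F(u,v)\tilde p(u\omega v)$. Its reference probability is at least $cn^{-6}\tilde p(u\omega v)$. Conditioning on $\mathcal Z$ and biasing by block length increase the probabilities of $(u,v)$ by at most a constant factor, again by (14). Lemma 4.3 therefore gives
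$$D^{(j)}\le Cj+CE\log^+F\le C(j+m_j).$$

Now suppose that $j>J$, so that $2N\le n$. Let $(x,y)$ be a possible value of $(\mathbf b^-_N,\mathbf b^+_N)$. Since $|\omega|>2n$, any occurrence of $xy$ in the block lies inside $z_0=u\omega$ or $z_m=\omega v$. Given its length $s>2n$, each of these words has law $\tilde p(\cdot\mid\mathcal C_s)$. So it shows $xy$ at a given position with probability
$$\tilde p(xy)\,\frac{\varphi_{s-|xy|}(-\xi(xy))}{\varphi_s(0)}\le C\tilde p(xy).$$
If $|x|=|y|=N$, there are at most $Cn$ positions to consider. Otherwise exactly one of $x,y$ is shorter than $N$, and $xy$ must be a prefix of $z_0$ or a suffix of $z_m$. Dividing by $\mu_j\geq2n$, we find that $(x,y)$ has probability at most $C\tilde p(xy)$ in the first case and at most $C\tilde p(xy)/n$ in the second. Both bounds are at most $C\nu(x)\nu(y)$, so $D^{(j)}\le C$.

Substituting these bounds in (16), and using $\sum_{j\geq j_1}w_j\le C$, proves (b). ∎

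**Related Results.** The closest earlier results are the two theorems of Grünwald (2008) quoted in Section 2. Later work gives explicit bounds for entropy concentration (Oikonomou and Grünwald, 2016) and treats minimax symbol codes for a finite set of texts (Harremoës, 2025). We know of no earlier treatment of stationary strategies, or of memory, in the empirical coding game.

Several ingredients have precedents. The critical role of dimension four for intersections of random walks goes back to Erdős and Taylor (1960). In Steps 2 and 3 of Theorem 4.1, we select rectangles in a product space so that their overlap count is exponentially integrable. This follows the idea of the covering lemma of Córdoba and Fefferman (1975), with the restart argument familiar from Khas'minskii's lemma. Stationary sources that copy blocks of heavy-tailed length were used by Travers and Crutchfield (2014) and Dębowski (2014) to obtain infinite excess entropy. Our blocks repeat only sums, and Lemma 4.3 keeps the resulting information small.

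The thresholds three and five also occur together elsewhere. Den Hollander and Steif (1997) showed, using intersections of past and future, that the $T,T^{-1}$ process of simple random walk is Bernoulli from dimension three and weak Bernoulli from dimension five. In estimating a normal mean, the usual estimator is inadmissible from dimension three, which Brown (1971) connected with transience, while proper Bayes minimax estimators exist from dimension five (Strawderman, 1971). Our proofs do not use these results.

## 5 Consequences for the Empirical Coding Game

### 5.1 The Least Memory That Beats MaxEnt

**Theorem 5.1 (Main Theorem).** *Let $f:\mathbb N\to[1,\infty)$ be nondecreasing. A stationary source that beats MaxEnt and has $I_P(n)=O(f(n))$ exists*

*(a) for $k=3$, if and only if $\displaystyle\sum_n\frac{\log n}{nf(n)}<\infty$;*

*(b) for $k=4$, if and only if $\displaystyle\liminf_{n\to\infty}\frac{f(n)}{\log\log n}>0$;*

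*(c) for $k\ge5$, for every $f$.*

*Whenever such a source exists, it can be chosen ergodic.*

**Theorem 5.2 (the trade-off between memory and codelength).** *Let $0\le\theta\le1$. Put $\gamma=\theta/2$ if $k=3$, and $\gamma=\theta+k/2-2$ if $k\ge4$.*

*(a) Some stationary ergodic source has $I_P(n)=O(n^\theta)$ and, for all large feasible $n$,*
$$\log G_P(n)\ge\gamma\log n-O(\log\log n).$$

*(b) Every stationary source with $I_P(n)=O(n^\theta)$ has, for infinitely many feasible $n$,*
$$\log G_P(n)\le\gamma\log n+O(\log\log n).$$

Thus MaxEnt remains unbeatable with three or four constraints, provided its competitors are stationary and have finite excess entropy. Every stationary source satisfies $I_P(n)\le n\log|\mathcal X|$, so the case $\theta=1$ imposes no restriction on memory.

**Example 5.3.** A die with $k+1$ faces is thrown an unknown number of times, and we are told that all faces came up equally often. MaxEnt is the uniform distribution. With two or three faces it cannot be beaten. With four faces, memory $O((\log n)^2\log\log n)$ is too little, whereas $O((\log n)^2(\log\log n)^{1+\varepsilon})$ suffices for every $\varepsilon>0$. With five faces the least order is $\log\log n$. The ordinary six-sided die is the smallest for which bounded memory suffices.

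**Proof (of Theorem 5.1).**

*Part (a).* Group the terms with $2^{2^s}<n\le2^{2^{s+1}}$. Since $f$ is monotone, the stated condition is equivalent to
$$\sum_s\frac{4^s}{f(2^{2^s})}<\infty.\tag{17}$$

Suppose that $P$ beats MaxEnt and $I_P=O(f)$. Take $K$ and $w_j$ from Theorem 4.1. For $J=2^s$, put
$$\varepsilon_s=2^{-s}+\sum_{J<j\le2J}w_j,\qquad m=\Big\lceil\Big(\frac J{8K\varepsilon_s}\Big)^2\Big\rceil.$$
The $\varepsilon_s$ are summable. For large $s$ we have $m\le2(J/(8K\varepsilon_s))^2\le2^J$. Also $e_j(m)\ge\sqrt m/2$, because $h(L)\le2\sqrt L$. Applying (3) to the scales $J<j\le2J$ gives
$$\frac{J^2}{16K\varepsilon_s}\le K\big(1+I_P(2^{2J+2})\big)+\frac{J^2}{32K\varepsilon_s}.$$
Hence $4^s/f(2^{2^{s+2}})=O(\varepsilon_s)$, and (17) follows.

Conversely, assume (17), and define
$$w_j=j^{-2}+\sup_{i\ge j}\frac i{f(2^{i-1})}.$$
For $2^s<i\le2^{s+1}$, the fraction is at most $2^{s+1}/f(2^{2^s})$. Therefore
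$$\sum_{j\ge2}(w_j-j^{-2})\le\sum_{s'\ge0}2^{s'}\sum_{s\ge s'}\frac{2^{s+1}}{f(2^{2^s})}\le4\sum_s\frac{4^s}{f(2^{2^s})}<\infty.$$
The $w_j$ are nonincreasing and summable, so $jw_j$ is bounded.

Apply Theorem 4.2 with $m_j=\lceil M/w_j^2\rceil\le Mj^4+1$. By (2), $w_jm_j/e_j(m_j)\ge c\sqrt M$. For large $M$, the source therefore beats MaxEnt. Since $w_j(m_j+j)=O(1/w_j)$,
$$I_P(2^J)=O(1+J/w_J)=O(f(2^{J-1})).$$
Monotonicity of $I_P$ and $f$ gives $I_P=O(f)$.

*Part (b).* If $P$ beats MaxEnt, apply (3) with $m=1$ and $J=j_0$. Since $e_j(1)\ge c/j$,
$$c\sum_{j=j_0}^{J'}\frac1j\le K\big(2+I_P(2^{J'+2})\big).$$
So $\liminf_n I_P(n)/\log\log n>0$.

Conversely, apply Theorem 4.2 with $m_j=j$ and $w_j=M/j^2$. By (2), $w_jm_j/e_j(m_j)\ge cM$, which exceeds 1 for large $M$. The memory satisfies $I_P(2^J)=O(\sum_{j\le J}1/j)=O(\log J)$.

*Part (c).* Apply Theorem 4.2 with $m_j=1$ and $w_j=j^{-3}$. Then $I_P$ is bounded, and $w_j/e_j(1)\to\infty$. ∎

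**Proof (of Theorem 5.2).** Put $m_j=\lceil2^{j\theta-2}\rceil$. By (2),
$$c\,2^{j\gamma}\le\frac{m_j}{e_j(m_j)}\le Cj\,2^{j\gamma}.$$
Part (a) follows from Theorem 4.2 with $w_j=j^{-3}$.

For (b), if $P$ does not beat MaxEnt, then $\log G_P(n)\le0$ infinitely often. If it does, apply (3) with $J=J'=j$ and $m=m_j$. This gives $g_j=O(m_j/e_j(m_j))=O(j2^{j\gamma})$. ∎

### 5.2 Beating MaxEnt at Every Sample Size

The results so far concern all sufficiently large sample sizes. For $k\ge5$, a source with bounded memory can win at every sample size; we make no corresponding claim about every sample size for $k=3,4$. The source is the classical Doob transform of the walk that always returns to the origin, also known as the critical homogeneous pinning model (see Giacomin, 2007).

**Proposition 5.4.** *If $k\ge5$, there is a stationary ergodic source with finite excess entropy and $G_P(n)\ge1+c$ for all feasible $n$.*

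**Proof.** Let $\psi(y)$ be the probability that the walk started at $y$ ever visits 0, with $\psi(0)=1$. Let $\rho=\sum_x\tilde p(x)\psi(\xi(x))$ be the return probability. Loops exist, and the walk is transient by (1), so $0<\rho<1$.

Define a Markov chain as follows. From a state $y$ with $\psi(y)>0$, emit the symbol $x$ and move to $y+\xi(x)$ with probability
$$\tilde p(x)\,\frac{\psi(y+\xi(x))}{\psi(y)}\,\rho^{-\mathbf 1\{y=0\}}.$$
Restrict the chain to the states reachable from 0. Started at 0, it emits each first-return word $x$ with probability $\tilde p(x)/\rho$. Its return time $\tau$ is therefore almost surely finite, and $\Pr(\tau=n)\le Cn^{-k/2}$. Since $k\ge5$, we have $E[\tau\log(1+\tau)]<\infty$.

The chain is thus irreducible and positive recurrent. Its stationary law $\mu$ satisfies
$$\sum_y\mu(y)\log(1+|y|)\le CE[\tau\log(1+\tau)]<\infty.$$
Comparison with the distribution proportional to $(1+|y|)^{-k-1}$ shows that $H(\mu)<\infty$. The stationary output $P$ is ergodic. Its past and future are independent given the state at time 0, so $I_P(n)\le H(\mu)$.

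Finally, let $x$ be a nonempty loop and let $y$ be any starting state. The function $\psi$ is positive along the path, since the rest of the loop leads back to $y$. The factors $\psi$ cancel. So $x$ is emitted with probability at least $\tilde p(x)$, and with probability at least $\tilde p(x)/\rho$ if $y=0$. Averaging over $y$ gives $G_P(n)\ge1+\mu(0)(1/\rho-1)$. ∎
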